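# Random-weight particle filtering with separated time scales

Claude

*Autonomous unpublished manuscript*

**Summary.** The random-weight particle filter of Fearnhead, Papaspiliopoulos, Roberts and Stuart treats a partially observed gradient diffusion without discretization error, at a cost per particle that does not grow with the number $n$ of observations. If one component is faster than the others by a factor $1/\varepsilon$, that cost is of order $1/\varepsilon$. We show that whether this can be avoided depends on which component is observed. We work on a unit time interval, with a periodic fast component and a potential having four bounded derivatives. When the fast component is hidden, we construct an unbiased estimator of the likelihood of an entire slow path. Its expected cost, and its moments under Brownian proposals, are bounded uniformly in $\varepsilon$. For data from the model, it approximates the exact filter by $N$ positively weighted particles with error $O(N^{-1/2})$ and expected work $N^{1+o(1)}$, uniformly in both $n$ and $\varepsilon$. When the fast component is observed, no such method exists. Consider stationary models on the two-dimensional torus in which the fast component identifies the signal with coupling strength $\delta$, and let $\nu=\min(n,1/\varepsilon)$ be large compared with $\delta^{-2}$. We exhibit a bounded test function for which filtering at $m$ equally spaced times, to a fixed accuracy, requires reading of order $\min(m\sqrt\nu/\delta,\nu)$ observations. This order is attained.

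*Keywords*: Averaging; High frequency data; Lower bounds; Poisson estimator; Polymer expansion; Slow–fast diffusions

## 1. Introduction

This paper studies the cost of filtering the diffusion

$$
dS_t=-\tfrac12\nabla_sA(S_t,U_t)\,dt+dB_t,\qquad 
dU_t=-\tfrac1{2\varepsilon}\nabla_uA(S_t,U_t)\,dt+\varepsilon^{-1/2}dB'_t, \tag{1}
$$

for $t\in[0,1]$. Here $0<\varepsilon\le1$, the Brownian motions $B$ and $B'$ are independent, and some co-ordinates are observed at times $0,1/n,\dots,1$.

Fearnhead *et al.* (2010) showed how to filter such models at a cost per particle that is independent of $n$. They estimate each importance weight without bias by a Poisson estimator (Wagner, 1987; Beskos *et al.*, 2006; Fearnhead *et al.*, 2008), and they use Wald's identity to remove negative weights. Both of their examples have the form (1). Their Poisson rate is tuned to the size of the Girsanov potential, so the number of points simulated is of order $1/\varepsilon$. We ask whether the cost can be made independent of $\varepsilon$ as well.

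The usual way to avoid resolving the fast scale is to average it out (Papavasiliou, 2007; Givon *et al.*, 2009; Park *et al.*, 2011). This changes the model, and leaves an error that more particles do not remove. For observations in white noise, Imkeller *et al.* (2013) bounded that error by $O(\sqrt\varepsilon)$. Debiased filters such as those of Jasra *et al.* (2020) and Jin *et al.* (2022) address time discretization for a fixed model. We know of no earlier filter without model approximation whose cost and error are bounded uniformly in both $n$ and $\varepsilon$.

Our first result provides such a filter when $U$ is hidden and periodic and $A$ has four bounded derivatives. Cheap forward simulation would not be enough, because the slow path is pinned at $n$ times and its likelihood depends on its behaviour at scale $\varepsilon$. We expand that likelihood as a sum over collections of non-overlapping time intervals. Reversibility makes the contribution of a typical short interval of order $\varepsilon$ rather than $\sqrt\varepsilon$, so it is enough to sample a bounded expected number of intervals.

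Our second result concerns an observed fast component, which is the arrangement in the experiments of Fearnhead *et al.* (2010). For stationary scalar periodic models satisfying an identifiability condition, we find, up to constants, how many observations must be read to approximate the filter on a test function that resolves it. The lower bound applies to biased and adaptive algorithms with unlimited computing power. For a fixed potential and $n\ge1/\varepsilon$, it is of order $\varepsilon^{-1/2}$ for one filtering time and $\varepsilon^{-1}$ for many.

Several tools are borrowed. Projection on the instantaneous ground state comes from adiabatic theory (Kato, 1950). Our expansion is a polymer model in the sense of Gruber and Kunz (1971); see Sánchez-Segovia and Alhambra (2026) for Monte Carlo sampling of related expansions. We also use random matrix approximation of integral operators (Koltchinskii and Giné, 2000) and randomized telescoping sums (McLeish, 2011; Rhee and Glynn, 2015). The second result combines the two-point method (Tsybakov, 2009), the variance bound of Kipnis and Varadhan (1986) and the contraction of Birkhoff (1957), which Atar and Zeitouni (1997) applied to filter stability.

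Section 2 constructs the estimator and Section 3 uses it for filtering. Section 4 treats an observed fast component, and Section 5 discusses limitations. Proofs are in the appendices.

## 2. A Poisson estimator for slow–fast diffusions

Let $S$ take values in $\mathbb R^d$ and $U$ in $\mathbb T^k=\mathbb R^k/\mathbb Z^k$.

*Condition 1.* The potential $A$ is $C^4$, and its partial derivatives of orders 1 to 4 are bounded by a known constant $a>0$.

Positive constants $c$ and $C$ depend only on $a,d,k$, and $C_p$ depends also on $p$. Their values may change between occurrences. We charge one unit for each real arithmetic operation, elementary function, uniform or Gaussian draw, and observation read. An evaluation of $A$, or of a first or second derivative, also costs one unit.

### 2.1. The weight of a slow path

Put

$$
\phi_1=\tfrac18|\nabla_uA|^2-\tfrac14\Delta_uA,\qquad 
\phi_0=\tfrac18|\nabla_sA|^2-\tfrac14\Delta_sA+\tfrac14ad\ \ge 0 .
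$$

Let $\beta$ be Brownian motion on $\mathbb T^k$ with variance $1/\varepsilon$ per unit time. For a continuous path $\sigma:[0,1]\to\mathbb R^d$, define operators on $L^2(\mathbb T^k)$ by

$$
T_{t,t'}f(u)=E\Big[\exp\Big\{-\int_t^{t'}(\varepsilon^{-1}\phi_1+\phi_0)(\sigma_r,\beta_r)\,dr\Big\}f(\beta_{t'})\,\Big|\,\beta_t=u\Big].
$$

We use the same symbol for an operator and its kernel.

Let $(S_0,U_0)$ have any law. Under the proposal measure $\mathbb W$ this initial law is retained, $S-S_0$ is an independent standard Brownian motion, and $U_1$ is independent and uniform. By the formulae of Girsanov and Itô, as in Appendix D of Fearnhead *et al.* (2010), the law of $(S,U_0,U_1)$ under model (1) has $\mathbb W$-density

$$
w(\sigma,u,v)=\exp\big[\tfrac14ad-\tfrac12\{A(\sigma_1,v)-A(\sigma_0,u)\}\big]\,G,\qquad G=T_{0,1}(u,v). \tag{2}
$$

Only $G$ needs to be estimated.

### 2.2. An expansion over intervals

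Divide $[0,1]$ into $M=\lceil1/\varepsilon\rceil$ blocks of length $h=1/M$, so that $\frac12\le h/\varepsilon\le1$. Write $T_r=T_{(r-1)h,rh}$. Let $\psi(s,\cdot)$ be $\exp\{-A(s,\cdot)/2\}$ normalized in $L^2(\mathbb T^k)$. Put $\psi_r=\psi(\sigma_{rh},\cdot)$, and let $Q_r$ be the projection on the orthogonal complement of $\psi_r$.

An *interval* $I=(i,j)$, with $0\le i<j\le M$, consists of blocks $i+1,\dots,j$ and has length $\ell=j-i$. It is a *boundary* interval if $i=0$ or $j=M$, and *interior* otherwise. Define

$$
\Gamma_I=\langle\psi_i,\;T_{i+1}Q_{i+1}\cdots T_{j-1}Q_{j-1}T_j\,\psi_j\rangle,\qquad 
\zeta_I=\Gamma_I-\mathbf 1\{\ell=1\},
$$

where $\psi_0$ and $\psi_M$ are replaced by point masses at $u$ and $v$.

In the product $T_1\cdots T_M$, insert the identity $\psi_r\otimes\psi_r+Q_r$ after each $T_r$ with $r<M$. This writes $G$ as the sum of $\prod\Gamma_I$ over all partitions of the blocks into intervals. Expanding each factor of length 1 as $1+\zeta_I$ gives

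$$
G=\sum_{\mathcal I}\ \prod_{I\in\mathcal I}\zeta_I . \tag{3}
$$

Here $\mathcal I$ ranges over all sets of intervals no two of which share a block, including the empty set.

To expose the cancellation in an interior $\zeta_I$, we introduce a parameter $\theta\in[-1,1]$. Inside $\phi_1$ and $\psi$, replace $\sigma_t$ by

$$
\sigma^\theta_t=\sigma_{ih}+\theta(\sigma_t-\sigma_{ih}).
$$

Also replace $\phi_0(\sigma_t,\cdot)$ by $\theta^2\phi_0(\sigma_t,\cdot)$. This defines $\Gamma_I(\theta)$, with $\Gamma_I(1)=\Gamma_I$. We shall show that $\Gamma_I(0)=\mathbf 1\{\ell=1\}$ and $\Gamma_I'(0)=0$, so $\zeta_I$ is a second-order Taylor remainder. For boundary intervals we use only $\theta=1$.

### 2.3. The estimator

Lemma 2 in Appendix A gives bounded unbiased estimators of $\psi_r(x)$, $T_r(x,y)$ and $(T_rQ_r)(x,y)$. We call these *elementary*, and each use of one has its own independent randomness.

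To estimate $\Gamma_I(\theta)$, draw independent uniform points $x_r^1,\dots,x_r^\ell\in\mathbb T^k$ for $r=i,\dots,j$, except that $x_0^l=u$ and $x_M^l=v$ for all $l$. For $i<r<j$, let $D_r$ be the $\ell\times\ell$ matrix whose $(l,l')$ entry is $\ell^{-1}$ times an elementary estimator of $(T_rQ_r)(x_{r-1}^l,x_r^{l'})$. Define $D_j$ in the same way from $T_j$.

For $r\in\{i,j\}$, let the $l$th entry of the vector $e_r$ be $\ell^{-1/2}$ times an elementary estimator of $\psi_r(x_r^l)$. If $r\in\{0,M\}$, every entry is instead $\ell^{-1/2}$. Set

$$
\hat\Gamma_I(\theta)=e_i^{\mathsf T}D_{i+1}\cdots D_je_j , \tag{4}
$$

using the same random numbers for every $\theta$. This is an average of $\ell^{\ell+1}$ products, each unbiased for $\Gamma_I(\theta)$.

For a boundary interval put $\hat\zeta_I=\hat\Gamma_I(1)-\mathbf 1\{\ell=1\}$. For an interior interval, draw $\xi=2^{-l}$ with probability $2^{-l-1}$, $l\ge0$, and put

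$$
\hat\zeta_I=2\xi^{-2}\{\hat\Gamma_I(\xi)-2\hat\Gamma_I(\xi/2)+\hat\Gamma_I(0)\}. \tag{5}
$$

The estimator of $w$ is obtained as follows.

*Step 1*: draw $\kappa\ge0$ with probability $2^{-\kappa-1}$.

*Step 2*: draw $I_1,\dots,I_\kappa$ independently. For each, draw $\ell$ with $P(\ell\ge r)=r^{-7}$ for $r\ge1$. With probability $\frac13$ each, take $i=0$, $i=M-\ell$, or $i$ uniform on $\{0,\dots,M-1\}$, and form $(i,i+\ell)$. Let $P_I$ denote the probability of drawing $I$.

*Step 3*: if some draw is out of range, or two share a block, set $\hat G=0$. Otherwise use independent estimators $\hat\zeta_{I_l}$ and set

$$
\hat G=\frac{2^{\kappa+1}}{\kappa!}\prod_{l=1}^\kappa\frac{\hat\zeta_{I_l}}{P_{I_l}} .
$$

*Step 4*: return $\hat W$, defined by equation (2) with $\hat G$ in place of $G$.

Let $\eta_r$ be the diameter of the range of $\sigma$ on block $r$, and put

$$
V_p(\sigma)=\Big\{\frac1M\sum_{r=1}^M(\eta_r^2/h)^p\Big\}^{1/p}.
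$$

This is of order 1 for a typical Brownian path.

**Theorem 1.** Under condition 1, the following statements hold for all $\varepsilon\in(0,1]$.

(a) $E(\hat W)=w(\sigma,u,v)$ for every continuous $\sigma$ and all $u,v$.

(b) The number $J$ of operations, counting each evaluation of $\sigma$ as one, depends only on the auxiliary random numbers, and $E(J^2)\le C$.

(c) For every $p\ge2$,

$$
(E|\hat W|^p)^{1/p}\le\exp\big[C_p\{1+|\sigma_1-\sigma_0|+V_p(\sigma)\}\big].
$$

If $(\sigma,u,v)$ is drawn from $\mathbb W$, then $E_{\mathbb W}|\hat W|^p\le C_p$.

The proof is in Appendix A.

## 3. Filtering when the fast component is hidden

Write $S=(Y,X)$ and let the data be $\mathcal Y=(Y_{i/n})_{i=0}^n$. The target is the exact filter

$$
\Pi(g)=E\{g(X_1,U_1)\mid\mathcal Y\}.
$$

We assume that $(X_0,U_0)$ can be drawn given $Y_0$ at unit cost.

Under $\mathbb W(\cdot\mid\mathcal Y)$, the process $X$ is Brownian and $Y$ consists of Brownian bridges between the observations. A proposed path can therefore be revealed only at the times when it is needed. Each new value requires two observations and the values already revealed for that particle.

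Because $\hat W$ can be negative, we use the stopping rule of Fearnhead *et al.* (2010).

*Step 1*: take $N$ independent particles $(S^{(j)},U_0^{(j)},U_1^{(j)})$ from $\mathbb W(\cdot\mid\mathcal Y)$.

*Step 2*: in round $l=1,2,\dots$, draw a fresh estimate $\hat W_l^{(j)}$ for each particle, keeping its path fixed. Stop at the first round $K$ at which all the sums $W^{(j)}=\sum_{l\le K}\hat W^{(j)}_l$ are positive.

*Step 3*: return $\Pi^N(g)=\sum_jW^{(j)}g(X_1^{(j)},U_1^{(j)})\big/\sum_jW^{(j)}$.

**Theorem 2.** Assume condition 1, and let the data come from model (1). For all $p>4$, $n\ge1$, $\varepsilon\in(0,1]$, $N\ge1$ and measurable $g$ with $|g|\le1$,

$$
\{E|\Pi^N(g)-\Pi(g)|^p\}^{1/p}\le C_pN^{-1/2},\qquad E(\text{total work})\le C_pN^{1+4/p}.
$$

The expectations are over both the data and the algorithm.

The proof is in Appendix B. The algorithm does not depend on $p$, so its expected work is $N^{1+o(1)}$. This includes all access to the data: there is no preliminary pass through them.

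## 4. Filtering when the fast component is observed

Now take $d=k=1$ and let $A$ have period 1 in both arguments. Regard $(S,U)$ as a process on $\mathbb T^2$, started from its invariant density, which is proportional to $e^{-A}$. The data are $U_{i/n}$, $0\le i\le n$. Let $\Pi_t(g)$ be the expectation of $g(S_t)$ given the observations up to time $t$.

*Condition 2.* For some $\delta\in(0,1]$, the potential is $C^4$ with partial derivatives of orders 1 to 4 bounded by $a\delta$. Moreover, there is a measurable vector-valued function $\chi$ with $|\chi|\le1$ such that $\bar\chi(s)=\int\chi(u)\psi(s,u)^2du$ satisfies

$$
|\bar\chi(s)-\bar\chi(s')|\ge\delta\,\mathrm{dist}(s,s')/a\qquad\text{for all }s,s'\in\mathbb T .
$$

Thus the equilibrium law of the fast component identifies the signal, and $\delta$ measures the strength of the coupling.

Consider the filtering times $\tau_r=1-r/(2m)$, $r=0,\dots,m-1$. An algorithm knows the model, may randomize, and may choose which observation to read next from those already read. It is charged only for reads. We call it *$\alpha$-accurate for $g$* if its outputs $\hat\Pi_r$ satisfy

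$$
\frac1m\sum_{r}E|\hat\Pi_r-\Pi_{\tau_r}(g)|^2\le\alpha .
$$

**Theorem 3.** There are constants $\alpha,c,C>0$, depending only on $a$, with the following property. Suppose that condition 2 holds and that $\nu=\min(n,1/\varepsilon)$ satisfies $\delta^2\nu\ge C$. Then there is an integer $1\le\omega\le(\delta^2\nu)^{1/4}$ such that, for $g(s)=\exp(2\pi\mathrm i\omega s)$ and every $m\ge1$,

(a) every $\alpha$-accurate algorithm reads at least $c\min(m\sqrt\nu/\delta,\nu)$ observations in expectation, and

(b) some $\alpha$-accurate algorithm reads at most $C\min(m\sqrt\nu/\delta,\nu)$ observations.

The proof is in Appendix C. The test function varies on the scale $(\delta^2\nu)^{-1/4}$, which is the familiar width of a filter with small observation noise (Picard, 1986).

### 4.1. Example: two coupled angles

Take $A(s,u)=-\delta\cos\{2\pi(u-s)\}$ and $\chi(u)=e^{2\pi\mathrm iu}$. Then $\bar\chi(s)=r(\delta)e^{2\pi\mathrm is}$ with $r(0)=0$. The derivative $r'(\delta)$ is the variance of $\cos(2\pi u)$ under a density that is at least $e^{-2}$, so $r(\delta)\ge\delta e^{-2}/2$. Hence condition 2 holds with $a=(2\pi)^4$.

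Let $n\ge1/\varepsilon$, with $\varepsilon$ small, and first fix $\delta=1$. One filtering time needs of order $\varepsilon^{-1/2}$ reads. Theorem 2 gives any fixed accuracy, for every bounded test function, with a bounded expected number of reads. It therefore has no analogue for an observed fast component, even with a fixed analytic potential.

With at least $\varepsilon^{-1/2}$ filtering times, of order $1/\varepsilon$ reads are needed. This is the order that the filter of Fearnhead *et al.* (2010) uses for one particle. If instead $\delta^2$ is a sufficiently large fixed multiple of $\varepsilon$, then order $1/\varepsilon$ is needed even for a single filtering time and a test function of bounded frequency.

## 5. Discussion

For the models considered here, the independence of cost from observation frequency found by Fearnhead *et al.* (2010) extends to independence from the speed of a hidden component. It cannot be extended to the speed of an observed component, even if bias is allowed.

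These are results about computational complexity. The constants in theorems 1 and 2 may be large and depend on the dimension, and we have not tested the estimator numerically. Theorem 2 concerns one update over a fixed interval, from an arbitrary initial law. It makes no claim of stability over long times.

Periodicity and bounded derivatives give the two-sided kernel bounds that are used throughout. The Ornstein–Uhlenbeck and double-well potentials of Fearnhead *et al.* (2010) are therefore not covered, and would need weighted versions of those bounds. Theorem 3(b) concerns a fixed accuracy. We leave open whether a consistent filter can attain the same order of work per particle.

## Appendix A: Proof of theorem 1

Fix an interval $I=(i,j)$. Let $\eta_I$ be the diameter of the range of $\sigma$ on its blocks, and put $\lambda=(h+\eta_I^2)^{1/2}$. Operators carry the parameter $\theta$, and all bounds are uniform in it. Unmarked norms are $L^2$, Euclidean or operator norms.

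**Lemma 1.** There are $0<c_1<c_2$ and $\rho<1$, depending only on $a,d,k$, such that the kernels $T_r$ and the functions $\psi(s,\cdot)$ take values in $[c_1,c_2]$, and

$$
\|T_r\|\le1,\qquad \|T_rQ_r\|\le\rho .
$$

*Proof.* The heat kernel on $\mathbb T^k$ at times in $[\frac12,1]$ is bounded above and below. The potential integrated over one block is bounded, as is the oscillation of $A(s,\cdot)$. This gives $c_1$ and $c_2$.

Let $H_s=-\frac12\Delta_u+\phi_1(s,\cdot)$ and $\psi=\psi(s,\cdot)$. Differentiation gives $H_s\psi=0$, and integration by parts gives

$$
\langle f,H_sf\rangle=\tfrac12\int|\nabla(f/\psi)|^2\psi^2\ge0 .
$$

Since $\phi_0\ge0$, the operator $T_r$ is a product of contractions when the path is piecewise constant. Uniform approximation of the path gives $\|T_r\|\le1$ in general.

Let $f\perp\psi_r$ have norm 1, with positive and negative parts $f^\pm$. Then $\int f^\pm\psi_r=\frac12\int|f|\psi_r$, so $\int f^\pm\ge c_1(2c_2)^{-1}\int|f|$. Also $\|T_rf\|\le c_2\int|f|$. Hence, pointwise,

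$$
(T_r|f|)^2-(T_rf)^2=4(T_rf^+)(T_rf^-)\ge\frac{c_1^4}{c_2^2}\Big(\int|f|\Big)^2\ge\frac{c_1^4}{c_2^4}\|T_rf\|^2 .
$$

Integrating and using $\|T_r|f|\|\le1$ gives $\|T_rf\|^2\le\{1+(c_1/c_2)^4\}^{-1}$. ∎

**Lemma 2.** Each of $\psi(\sigma^\theta_{rh},x)$, $T_r(x,y)$ and $(T_rQ_r)(x,y)$ has an unbiased estimator $F(\theta)$ that is $C^2$ in $\theta$ and satisfies, surely,

$$
|F|\le C,\qquad|F'|\le C\lambda,\qquad|F''|\le C\lambda^2 .
$$

Its auxiliary random numbers and its cost do not depend on $\theta,\sigma,x,y$. The cost has second moment at most $C$.

*Proof.* Put $\tilde A(s,x)=A(s,x)-A(s,0)+ak/2\in[0,ak]$ and $Z(s)=\int e^{-\tilde A(s,x)}dx$. Then

$$
\psi(s,x)=e^{-\tilde A(s,x)/2}\sum_{l\ge0}\binom{2l}{l}4^{-l}\{1-Z(s)\}^l .
$$

Let $\vartheta=(1-e^{-ak})^{1/2}$. Draw $l\ge0$ with probability $(1-\vartheta)\vartheta^l$ and draw uniform points $z_1,\dots,z_l$. An unbiased estimator of $\psi(s,x)$ is

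$$
\frac{e^{-\tilde A(s,x)/2}}{(1-\vartheta)\vartheta^l}\binom{2l}{l}4^{-l}\prod_{l'=1}^l\{1-e^{-\tilde A(s,z_{l'})}\}.
$$

Each factor of the product lies in $[0,\vartheta^2]$. So the estimator and its first two derivatives in $s$ are bounded by $C(l+1)^2\vartheta^l\le C$. Substituting $s=\sigma^\theta_{rh}$ gives the required bounds.

For $T_r$, represent $x$ and $y$ in $[0,1)^k$. Draw $z\in\mathbb Z^k$ with probability $3^{-k}2^{-|z|_1}$, draw $l\ge0$ with probability $2^{-l-1}$, and draw $t_1,\dots,t_l$ uniformly in the block. At these times simulate a Brownian bridge $\beta$ in $\mathbb R^k$ from $x$ to $y+z$, with variance parameter $1/\varepsilon$. Writing $\varphi$ for the centred Gaussian density with variance $h/\varepsilon$ in each co-ordinate, use

$$
3^k2^{|z|_1}\varphi(y+z-x)\,\frac{2^{l+1}}{l!}\prod_{l'=1}^l\Big\{-\frac h\varepsilon\phi_1(\sigma^\theta_{t_{l'}},\beta_{t_{l'}})-h\theta^2\phi_0(\sigma_{t_{l'}},\beta_{t_{l'}})\Big\}.
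$$

This is unbiased by the exponential series. The factor $3^k2^{|z|_1}\varphi(y+z-x)$ is bounded. Each factor in braces satisfies the three bounds of the lemma, because $\phi_1$ has two bounded derivatives. The whole estimator then satisfies them, because $(l+1)^2(2C)^l/l!$ is bounded.

Finally,

$$
(T_rQ_r)(x,y)=T_r(x,y)-\psi_r(y)\int T_r(x,x')\psi_r(x')\,dx' .
$$

Estimate this with one uniform point $x'$ and four independent estimators of the kinds above. All costs are bounded by polynomials in variables with geometric tails. ∎

**Lemma 3.** For every interval, $E(\hat\zeta_I)=\zeta_I$.

*Proof.* Only interior intervals need an argument. By lemma 2, the kernels and the functions $\psi_r$ are $C^2$ in $\theta$, with derivatives bounded uniformly in space.

At $\theta=0$, every $T_r$ equals the self-adjoint operator $\exp(-hH_s/\varepsilon)$ with $s=\sigma_{ih}$. Every $\psi_r$ equals $\psi(s,\cdot)$, which this operator fixes. Thus $\Gamma_I(0)=\mathbf 1\{\ell=1\}$.

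If $\ell=1$, lemma 1 gives $\Gamma_I(\theta)\le1=\Gamma_I(0)$ on $[-1,1]$, so $\Gamma_I'(0)=0$. If $\ell\ge2$, then

$$
|\Gamma_I(\theta)|\le\|Q_{i+1}T_{i+1}^*\psi_i\|\,\|Q_{j-1}T_j\psi_j\|,
$$

where for $\ell=2$ we use $Q_{i+1}^2=Q_{i+1}$. Both factors vanish at $\theta=0$ and are $O(|\theta|)$, so again $\Gamma_I'(0)=0$.

Put $d_l=2^l\{\Gamma_I(2^{-l})-\Gamma_I(0)\}$. The expectation of expression (5) is

$$
\sum_{l\ge0}(d_l-d_{l+1})=\Gamma_I(1)-\Gamma_I(0)-\Gamma_I'(0)=\zeta_I .\qquad∎
$$

**Lemma 4.** For each $p\ge2$ there is $\gamma<1$, depending only on $p,a,d,k$, such that $E|\hat\zeta_I|^p\le C_p\gamma^\ell\lambda^{2p}$ for interior intervals and $E|\hat\zeta_I|^p\le C_p\gamma^\ell$ for boundary intervals.

*Proof.* By lemma 2, each vector and matrix in equation (4) has norm at most $C$. Its first and second derivatives have norms at most $C\lambda$ and $C\lambda^2$.

Call $r$ *inner* if $i+2\le r\le j-1$. For such $r$ put $R=T_rQ_r$, and let $q\ge2$ be an integer. The trace of $(D_rD_r^{\mathsf T})^q$ is an average, over $q$ row indices and $q$ column indices, of products of $2q$ elementary estimators.

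Suppose that the row indices are distinct and the column indices are distinct. Then these estimators are distinct, and the mean of their product is

$$
\operatorname{tr}\{(RR^*)^q\}\le\rho^{2q-2}\iint R(x,y)^2\,dx\,dy\le C\rho^{2q-2}.
$$

The remaining choices of indices form a fraction at most $q^2/\ell$. Therefore

$$
E\|D_r\|^{2q}\le C\rho^{2q-2}+C^{2q}q^2/\ell .
$$

Choose $q\ge p$, and then $\ell_0$, so that the right-hand side is at most $\frac12$ for $\ell\ge\ell_0$.

Inner matrices with indices of the same parity are independent. For any set $\mathcal R$ of inner indices, applying the Cauchy–Schwarz inequality to the odd and even subproducts gives

$$
E\prod_{r\in\mathcal R}\|D_r\|^q\le2^{-|\mathcal R|/2}.
$$

The second derivative of expression (4) is a sum of at most $(\ell+2)^2$ products. Each contains at least $\ell-4$ undifferentiated inner matrices and at most six other factors. The norms of those other factors have product at most $C\lambda^2$. So, for $\ell\ge\ell_0$,

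$$
\{E|\hat\Gamma_I''(\theta)|^q\}^{1/q}\le C(\ell+2)^2\,2^{-(\ell-4)/(2q)}\lambda^2 .
$$

The same bound without $\lambda^2$ holds for $\hat\Gamma_I(1)$. For $\ell<\ell_0$ the deterministic bounds suffice. This proves the boundary case.

For an interior interval,

$$
\hat\zeta_I=2\xi^{-2}\int_0^{\xi/2}\!\!\int_0^{\xi/2}\hat\Gamma_I''(\theta+\theta')\,d\theta\,d\theta' .
$$

Minkowski's inequality, applied conditionally on $\xi$, completes the proof. ∎

*Proof of theorem 1.* By lemma 3, $E(\hat G)$ is the sum over $\kappa$ of $1/\kappa!$ times the sum of $\prod_l\zeta_{I_l}$ over ordered non-overlapping $\kappa$-tuples. This equals expression (3), which proves part (a).

An interval of length $\ell$ needs $O(\ell^3)$ elementary estimators and further operations. Checking overlaps takes $O(\kappa^2)$ operations. Since $E(\ell^6)<\infty$ and $\kappa$ is geometric, part (b) follows.

For part (c), note that $P_I\ge c\ell^{-8}$ for boundary intervals and $P_I\ge ch\ell^{-8}$ for interior intervals. Also $\eta_I\le\sum_{r=i+1}^j\eta_r$. Lemma 4 therefore gives $P_I^{1-p}E|\hat\zeta_I|^p\le\Lambda_I$, where

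$$
\Lambda_I=C_p\gamma^\ell\ell^{10p}\times
\begin{cases}1,&I\text{ boundary},\\[2pt] h\big\{1+\sum_{r=i+1}^j(\eta_r^2/h)^p\big\},&I\text{ interior}.\end{cases}
$$

There are at most two boundary intervals of each length, and each block lies in at most $\ell$ intervals of length $\ell$. Hence $\Lambda=\sum_I\Lambda_I\le C_p\{1+V_p(\sigma)^p\}$. Now

$$
E|\hat G|^p\le\sum_{\kappa\ge0}\frac{2^{p(\kappa+1)}}{(\kappa!)^p}\sum_{\substack{I_1,\dots,I_\kappa\\\text{non-overlapping}}}\prod_{l=1}^\kappa\Lambda_{I_l}
\le2^p\sum_{\kappa\ge0}\Big\{\frac{(2\Lambda^{1/p})^\kappa}{\kappa!}\Big\}^p\le2^p\exp(2p\Lambda^{1/p}). \tag{6}
$$

The exponential factor in equation (2) is at most $\exp\{C(1+|\sigma_1-\sigma_0|)\}$. This gives the first bound in part (c).

Under $\mathbb W$, the variables $\Lambda_I$ of non-overlapping intervals are independent, since they depend on disjoint increments of $\sigma$. Taking expectations after the first inequality in (6) therefore gives the same final bound with $E_{\mathbb W}(\Lambda)$ in place of $\Lambda$. By Brownian scaling, $E_{\mathbb W}(\Lambda)\le C_p$. Thus all moments of $\hat G$ are bounded uniformly in $\varepsilon$. The same holds for the exponential factor in (2), and the Cauchy–Schwarz inequality gives the second bound. ∎

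## Appendix B: Proof of theorem 2

We use the following consequence of the Marcinkiewicz–Zygmund inequality. For $p\ge2$, the average of $l$ independent copies of a variable $Z$ has $p$th absolute central moment at most $C_pl^{-p/2}E|Z|^p$.

*Moments of the weights.* Let $L=E_{\mathbb W}(w\mid\mathcal Y)$. We first show that, for every $p\ge2$,

$$
E_{\mathbb W}(w^p+w^{-p}+L^p+L^{-p})\le C_p . \tag{7}
$$

By Jensen's inequality and theorem 1, only $w^{-p}$ needs attention. Lemma 1, applied to the last block, shows that $w\ge c\bar w$, where $\bar w=\int w\,dv$ is the density of $(S,U_0)$.

Let $P^0$ be the law of model (1) with the drift of $S$ deleted and that of $U$ retained. Under $P^0$, the pair $(S,U_0)$ has its $\mathbb W$-law. The true law has $P^0$-density

$$
\mathcal E=\exp\Big(-\tfrac12\int_0^1\nabla_sA\cdot dS-\tfrac18\int_0^1|\nabla_sA|^2dt\Big).
$$

The integrand is bounded independently of $\varepsilon$, so $E^0(\mathcal E^{-p})\le C_p$. Since $\bar w=E^0(\mathcal E\mid S,U_0)$, Jensen's inequality gives (7).

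When the algorithm is run on data from the model, the joint law of the data and any one particle has density $L$ with respect to $\mathbb W$.

*Error.* Write $g_j=g(X_1^{(j)},U_1^{(j)})$ and

$$
F_l(g)=\frac1{Nl}\sum_{j=1}^N\sum_{l'=1}^lg_j\hat W_{l'}^{(j)}-L\,\Pi(g).
$$

Given the data and the particles, $F_l(g)$ is an average of $l$ independent identically distributed variables, and so is a reversed martingale in $l$. Given the data alone, $F_1(g)$ is a centred average of $N$ independent identically distributed variables. Doob's inequality therefore gives

$$
E\Big\{\sup_l|F_l(g)|^p\,\Big|\,\mathcal Y\Big\}\le C_pN^{-p/2}E_{\mathbb W}(|\hat W|^p\mid\mathcal Y).
$$

By the definition of $\Pi^N$,

$$
L\{\Pi^N(g)-\Pi(g)\}=F_K(g)-\Pi^N(g)F_K(1).
$$

The final weights are positive, so $|\Pi^N(g)|\le1$. Consequently

$$
E|\Pi^N(g)-\Pi(g)|^p\le C_pN^{-p/2}E_{\mathbb W}(L^{1-p}|\hat W|^p)\le C_pN^{-p/2},
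$$

by Hölder's inequality, bound (7) and theorem 1(c).

*Work.* If $K>l$, the average of the first $l$ estimates for some particle differs from its conditional mean $w$ by at least $w$. Markov's inequality and a union bound give

$$
P(K>l)\le C_pNl^{-p/2}E_{\mathbb W}(Lw^{-p}|\hat W|^p)\le C_pNl^{-p/2}.
$$

In particular, $K$ is finite almost surely.

Let $J_l$ be the operation count of theorem 1 for one particle in round $l$. It is independent of the event $\{K\ge l\}$. Even if each new time is located by scanning all earlier ones, the work for that particle is at most $C(\sum_{l\le K}J_l)^2$. For $p>4$, Minkowski's inequality gives

$$
\Big\{E\Big(\sum_{l\le K}J_l\Big)^2\Big\}^{1/2}\le C\sum_{l\ge1}P(K\ge l)^{1/2}\le C_pN^{2/p}.
$$

Squaring and summing over the particles completes the proof. ∎

## Appendix C: Proof of theorem 3

Put $b=(\delta^2\nu)^{-1/2}$. We may assume that $b\le\frac16$. Note that $\varepsilon\le1/\nu\le b$ and $b\nu=1/(\delta^2b)=\sqrt\nu/\delta$.

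### C.1. The upper bound

Let $\mathcal L$ be the generator of $(S,U)$. It is self-adjoint for the invariant law, under which we take inner products in this subsection. Let $f$ be a component of $\chi(u)-\bar\chi(s)$, so that $f$ has conditional mean 0 given $s$.

The conditional densities $\psi(s,\cdot)^2$ are bounded above and below, and so satisfy a uniform Poincaré inequality. Hence, for $F$ in the domain of $\mathcal L$,

$$
\langle f,F\rangle^2\le C\|f\|^2\|\partial_uF\|^2\le C\varepsilon\|f\|^2\langle F,-\mathcal LF\rangle .
$$

Take $F=(z-\mathcal L)^{-1}f$ with $z>0$. Then $\langle F,-\mathcal LF\rangle\le\langle f,F\rangle$, so $\langle f,F\rangle\le C\varepsilon\|f\|^2$. Letting $z\downarrow0$ gives

$$
\int_0^\infty\langle f,e^{t\mathcal L}f\rangle\,dt\le C\varepsilon\|f\|^2 . \tag{8}
$$

By the spectral theorem, the integrand is non-negative and non-increasing.

Use only observations at multiples of $\Delta=\lceil n\varepsilon\rceil/n\in[1/\nu,2/\nu]$. By inequality (8), the autocovariances of $f$ along this grid sum to at most $C\|f\|^2$.

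For a filtering time $\tau$, let $\hat\chi$ be the average of $\chi(U_t)$ over the last $n_0=\lceil b/\Delta\rceil$ grid times not exceeding $\tau$. These lie within $3b$ of $\tau$. The function $\bar\chi$ is $C\delta$-Lipschitz and $S$ has bounded drift, so

$$
E|\hat\chi-\bar\chi(S_\tau)|^2\le C/n_0+C\delta^2b\le C\delta^2b .
$$

Let $\hat s$ minimize $|\hat\chi-\bar\chi(s)|$. Condition 2 gives $E\{\mathrm{dist}(\hat s,S_\tau)^2\}\le Cb$. Thus $E|g(\hat s)-g(S_\tau)|^2\le C_1\omega^2b$ for a constant $C_1\ge1$.

The constant $\alpha\le1$ is fixed in Section C.3. Set $\omega=\lfloor\{\alpha/(C_1b)\}^{1/2}\rfloor$. When $\delta^2\nu$ is sufficiently large, $\omega\ge1$ and

$$
b\le\omega^{-2}\le4C_1b/\alpha . \tag{9}
$$

Since $\hat s$ depends only on observations up to time $\tau$, orthogonality gives

$$
E|g(\hat s)-\Pi_\tau(g)|^2+E|\Pi_\tau(g)-g(S_\tau)|^2\le\alpha . \tag{10}
$$

So the outputs $g(\hat s)$ are $\alpha$-accurate. They use at most $\min(mn_0,\nu+1)\le2\min(mb\nu,\nu)$ observations, which proves part (b).

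### C.2. The information in one read

By Girsanov's formula and stationarity, the law $P_\sigma$ of $U$ given $S=\sigma$ has density proportional to

$$
\exp\Big\{-\tfrac12A(\sigma_0,U_0)-\tfrac12A(\sigma_1,U_1)-\int_0^1(\varepsilon^{-1}\phi_1+\phi_0)(\sigma_t,U_t)\,dt\Big\}
$$

with respect to the law of $\beta$ started uniformly. This defines $P_\sigma$ for every continuous $\sigma$.

**Lemma 5.** Let $y$ be a continuous function that vanishes outside a closed interval $F$ and satisfies $|y|\le x$. Condition on any values of $U$ at finitely many times other than $t$. The Kullback–Leibler divergence between the conditional laws of $U_t$ under $P_\sigma$ and $P_{\sigma+y}$ is at most

$$
C\delta^2x^2\exp\{-c\,\mathrm{dist}(t,F)/\varepsilon\}.
$$

*Proof.* The conditional density is proportional to a product $f_-(u)f_+(u)$. If $t_-$ is the nearest conditioning time before $t$, then $f_-(u)=T_{t_-,t}(U_{t_-},u)$. If there is no such time, put $t_-=0$; then $f_-=T_{0,t}^*e^{-A(\sigma_0,\cdot)/2}$. The factor $f_+$ is defined symmetrically. Write $\tilde f_\pm$ for the factors belonging to $\sigma+y$.

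Working backwards from $t$, cut $[t_-,t]$ into pieces of length $\varepsilon$, leaving an earliest piece of length at most $\varepsilon$. Attach the boundary factor, if any, to that earliest piece. The $s$-derivatives of $A$, $\phi_0$ and $\phi_1$ are bounded by $C\delta$. So replacing $\sigma$ by $\sigma+y$ multiplies the kernel of a piece by a factor in $[e^{-C\delta x},e^{C\delta x}]$ if the piece meets $F$. Otherwise the kernel is unchanged.

Birkhoff's (1957) theorem implies that a kernel with values in $[c_1,c_2]$, applied to two positive functions, multiplies the oscillation of their log-ratio by at most $\rho_1=(c_2-c_1)/(c_2+c_1)$. Every piece of length $\varepsilon$ has such bounds, as in lemma 1.

A piece that meets $F$ and is followed by $l$ further pieces therefore contributes at most $C\delta x\rho_1^l$ to the oscillation of $\log(\tilde f_-/f_-)$. For such a piece, $(l+1)\varepsilon\ge\mathrm{dist}(t,F)$. Summing over pieces bounds the oscillation by $C\delta x\exp\{-c\,\mathrm{dist}(t,F)/\varepsilon\}$. The same holds for $f_+$.

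By Hoeffding's lemma, two densities whose log-ratio has oscillation $z$ have divergence at most $z^2/8$. ∎

### C.3. The lower bound

Let $\tilde P$ be the law under which $S$ is Brownian motion on $\mathbb T$ with a uniform starting point, and $U$ given $S$ has law $P_S$. The density $dP/d\tilde P$ of the true law is the marginal density of $S$. Its reciprocal has bounded $\tilde P$-expectation, by the Girsanov argument of Appendix B and the lower bound on the density of $S_0$.

By the Cauchy–Schwarz inequality, there is therefore a constant $C_2\ge1$ such that $\tilde P(E)^2\le C_2P(E)$ for every event $E$. We take $\alpha=1/(320C_2)$.

Consider an $\alpha$-accurate algorithm with expected number of reads $q$. We may assume that it never repeats a read. Modify it to stop and output zeros if it tries to exceed $q/\alpha$ reads. This happens with $P$-probability at most $\alpha$.

For the modified algorithm let $E_r=\{|\hat\Pi_r-g(S_{\tau_r})|\ge1\}$. By inequality (10), the original outputs have average mean-square error at most $4\alpha$ as estimators of $g(S_{\tau_r})$. Hence

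$$
\frac1m\sum_rP(E_r)\le5\alpha,\qquad\frac1m\sum_r\tilde P(E_r)\le(5\alpha C_2)^{1/2}=\frac18 . \tag{11}
$$

Define the perturbations

$$
y_r(t)=\frac1{2\omega}\max(1-\omega^2|t-\tau_r|,\,0),
$$

with supports $F_r$. Let $\mathcal T$ be the transcript of the modified algorithm, including its random numbers. Under $\tilde P$, let $\mu$ be the law of $(S,\mathcal T)$ and let $\mu_r$ be the law of $(S-y_r,\mathcal T)$.

Shifting the argument of $g$ by $1/(2\omega)$ changes its sign. The event $\{|\hat\Pi_r-g(\sigma_{\tau_r})|<1\}$ therefore has probability $1-\tilde P(E_r)$ under $\mu$, and at most $\tilde P(E_r)$ under $\mu_r$. By inequality (11), the total variation distances between $\mu$ and $\mu_r$ average at least $\frac34$. The inequalities of Pinsker and Jensen give

$$
\frac1m\sum_r\mathrm{KL}(\mu\,\|\,\mu_r)\ge\frac98 . \tag{12}
$$

We now bound these divergences from above. The uniform starting law is invariant under shifts. So, by the Cameron–Martin formula, the divergence between the path marginals is $\frac12\int\dot y_r^2\le\frac14$.

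Given the path co-ordinate $\sigma$, the transcript is generated from $P_\sigma$ under $\mu$ and from $P_{\sigma+y_r}$ under $\mu_r$. Each read time is determined by the earlier transcript. The chain rule and lemma 5 therefore give

$$
\mathrm{KL}(\mu\,\|\,\mu_r)\le\frac14+\frac{C\delta^2}{\omega^2}\,\tilde E\sum_{t\text{ read}}\exp\{-c\,\mathrm{dist}(t,F_r)/\varepsilon\}.
$$

The centres $\tau_r$ are $1/(2m)$ apart. For each $t$, the sum over $r$ of the exponentials is thus at most $C\{1+m(\omega^{-2}+\varepsilon)\}$. By inequality (9) and $\varepsilon\le b$, this is at most $C(1+mb)$.

There are at most $q/\alpha$ reads. Averaging over $r$ and comparing with inequality (12) gives

$$
\tfrac78\le C\delta^2b\,q\,(m^{-1}+b).
$$

Consequently

$$
q\ge c\min\Big(\frac m{\delta^2b},\frac1{\delta^2b^2}\Big)=c\min\Big(\frac{m\sqrt\nu}\delta,\nu\Big),
$$

which proves part (a). ∎
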